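# How large must a semidefinite relaxation of satisfiability be to have a rank guarantee?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semidefinite programming (SDP) relaxation is exact up to rank $k$ if every linear objective with an optimal matrix of rank at most $k$ also has one of rank one. We determine the worst-case cost of this property for 3-SAT, up to a factor $O(\log 2k)$. We consider bounded, equality-constrained relaxations with finitely many rank-one matrices, and measure size by the larger of the matrix order and the number of constraints. For a formula with $\ell$ variables and clauses in total, we construct a relaxation of size $O(\ell k+k^2)$ that is exact up to rank $k$. For $k\le 2^{\ell/2}$, we prove that some formulas require size $\Omega(\ell k/\log 2k+k^2)$. We also study the weaker guarantee that a feasible matrix of rank at most $k$ proves satisfiability. For partial liftings, whose rows are indexed by subsets of the variables, even this requires order $\Omega(\ell\sqrt k/\log^2k)$ in the worst case. Hence every linearly sized family of partial liftings has a bounded rank guarantee.

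**Key words:** Satisfiability problem, Semidefinite programming, Rank guarantee, Partial liftings, Lower bounds

## 1. Introduction

An instance of 3-SAT is a conjunction of $m$ clauses on $n$ Boolean variables, each clause having at most three literals. We call $\ell=n+m$ its *length*. An SDP relaxation represents the satisfying assignments by positive semidefinite matrices of rank one, and then drops the rank condition. If the relaxation is infeasible, the formula is unsatisfiable. A feasible matrix proves nothing in general, but it may prove satisfiability if its rank is small.

Results of this type were obtained for max-cut by Anjos and Wolkowicz [3], who treated rank two in a second lifting. Laurent [18] extended them to the higher liftings, whose orders are polynomials of increasing degree. Anjos [1, 2] then asked how much of this strength can be kept at linear size. The Gap relaxation $R_1$ of de Klerk, van Maaren and Warners [13] and the relaxations $R_2$ and $R_3$ of [1, 2] all have size $O(\ell)$, and a feasible matrix of rank at most $k$ in $R_k$ proves satisfiability. Sinjorgo and Sotirov [26] found another relaxation with a rank-two guarantee. These examples raise a general question: at what rate can size be exchanged for rank?

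Several other lines of work are related to this question. Flat extensions [12] and syzygies [10] give sufficient conditions for a moment matrix of low rank to come from a measure. Rank gaps also underlie hardness results for positive semidefinite completion [11]. Over finite fields, Guruswami, Ren and Tang [15] obtain a gap of $k$ from moment matrices of order $n^{O(k)}$. On the negative side, the lower bounds of [17, 19] concern relaxations that must be accurate at all ranks, and those of [4, 24] show that neighborliness forces large semidefinite blocks. We know of no earlier lower bound in which the rank guarantee multiplies the length of the formula.

Our main result answers the question for the optimization form of the guarantee. A relaxation is *exact up to rank $k$* if, for every linear objective, an optimal matrix of rank at most $k$ implies an optimal matrix of rank one. Let $\sigma(\ell,k)$ be the least size that achieves this for all formulas of length at most $\ell$. The minimum is over bounded, equality-constrained relaxations with finitely many rank-one matrices (Definition 1). We prove that

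$$
c\left(\frac{\ell k}{\log 2k}+k^2\right)\le\sigma(\ell,k)\le C\,(\ell k+k^2)
\qquad(\ell\ge12,\ 1\le k\le2^{\ell/2}) \tag{1}
$$

for absolute constants $c,C>0$. The upper bound is an explicit construction. The lower bound places no restriction on what the rows represent, or on the coefficients of the constraints.

Our second result concerns the precise setting of [1], in which rows are indexed by subsets of the variables and a matrix of low rank need only prove satisfiability. We show that order $D\ell$, with $D\ge2$, cannot give a guarantee beyond rank $O(D^2\log^4D)$ on all formulas. This holds even if the subsets are chosen with full knowledge of the formula and all valid identifications of entries are imposed.

Section 2 gives the definitions. We construct the new relaxation in Section 3 and prove its exactness in Section 4. Section 5 contains the lower bound in (1), and Section 6 the lower bound for partial liftings. Section 7 lists the questions that remain open.

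## 2. Formulation and previous SDP relaxations

Let $\Phi$ be a 3-SAT instance with $m\ge1$ nonempty clauses. We write $1$ for TRUE and $-1$ for FALSE. Let $V_j$ be the set of variables of clause $j$, and let $s_{j,i}=\pm1$ be the sign with which $x_i$ occurs in it. The clause is satisfied exactly when

$$\prod_{i\in V_j}(1-s_{j,i}x_i)=0.$$

Logarithms are to base 2, and $\mathcal S^N$ is the space of real symmetric matrices of order $N$.

Let $\mathcal F$ be a family of subsets of $\{1,\dots,n\}$ that contains the singletons and all subsets of each $V_j$. The *partial lifting* $R(\Phi,\mathcal F)$ is

$$
\begin{aligned}
&\text{find } Y\in\mathcal S^{|\mathcal F|}\\
&\text{s.t. }\ \sum_{I\subseteq V_j}\Big(\prod_{i\in I}(-s_{j,i})\Big)Y_{\emptyset,I}=0,\quad j=1,\dots,m,\\
&\qquad Y_{I,J}=Y_{I',J'}\quad\text{whenever } I\Delta J=I'\Delta J',\\
&\qquad Y_{I,I}=1\ \text{ for all } I\in\mathcal F,\qquad Y\succeq0 .
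\end{aligned}
$$

The smallest admissible $\mathcal F$ already gives a relaxation at least as strong as $R_1$, $R_2$ and $R_3$. Every partial lifting is a special case of the following notion.

**Definition 1.** A *relaxation* of $\Phi$ is a bounded set

$$\mathcal R=\{Y\in\mathcal S^N:\ Y\succeq0,\ \langle A_i,Y\rangle=b_i,\ i=1,\dots,M\},\qquad 0\notin\mathcal R,$$

that contains finitely many rank-one matrices, together with a map from these matrices onto the satisfying assignments of $\Phi$. Its *order* is $N$ and its *size* is $\max(N,M)$.

**Definition 2.** A relaxation has a *rank-$k$ guarantee* if the existence of a feasible matrix of rank at most $k$ implies that $\Phi$ is satisfiable. It is *exact up to rank $k$* if every linear function of $Y$ that attains its minimum over $\mathcal R$ at a matrix of rank at most $k$ also attains it at a matrix of rank one.

Taking the zero objective shows that exactness implies the guarantee. Exactness also has a geometric description. Let $v_1v_1^T,\dots,v_Sv_S^T$ be the rank-one matrices of $\mathcal R$.

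**Lemma 1.** *A relaxation is exact up to rank $k$ if and only if every feasible matrix of rank at most $k$ is a convex combination of the $v_iv_i^T$. In that case, any $k+1$ or fewer of the $v_i$ are linearly independent.*

*Proof.* The condition is clearly sufficient. Conversely, assume exactness and let $Y\in\mathcal R$ have rank at most $k$. The inner product with the projector onto $\ker Y$ attains its minimum value, zero, at $Y$. Hence some $v_i$ lies in the range of $Y$. If $Y\ne v_iv_i^T$, follow the ray from $v_iv_i^T$ through $Y$ to its last point $Y'$ in $\mathcal R$. The range of $Y'$ is strictly contained in that of $Y$, since otherwise the ray could be followed further. Induction on the rank gives the convex combination.

For the last statement, we show by induction on $r\le k$ that a subspace $W$ spanned by $r$ independent vectors $v_i$ contains no other $v_i$. For $r=1$, a second vector would give a whole segment of rank-one matrices.

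For $r\ge2$, let $Q$ be the compact convex set of feasible matrices with range in $W$. Its matrices of rank $r$ lie in its relative interior. By induction, its relative boundary is therefore covered by finitely many simplices of dimension at most $r-2$. Thus $\dim Q\le r-1$, and the $r$ given rank-one matrices span $Q$ affinely. Every matrix of $Q$ is then diagonal in the given basis of $W$, and so $Q$ has no further rank-one matrix. □

In an exact relaxation, the feasible matrices of rank at most $k$ are thus precisely the convex combinations of at most $k$ of the $v_iv_i^T$.

## 3. Construction of the SDP relaxation

The construction has two parts. We first encode a whole truth assignment by one point of the unit circle $\mathbb T\subset\mathbb C$. We then relax the computation that checks this point. Univariate encodings of SAT go back to Plaisted [23]; the one below is chosen so that the computation has linear length.

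### 3.1. A formulation on the unit circle

Put $w_0(z)=z$. A *circle program* of length $L$ is a sequence of functions $w_1,\dots,w_L:\mathbb T\to\mathbb T$ with identities

$$f_t\,w_t=g_t\,h_t,\qquad f_t,g_t,h_t\in W_{t-1}, \tag{2}$$

where $f_t$ has no zero on $\mathbb T$. Here $W_t$ is the space of formal complex linear combinations of $1,w_0,\bar w_0,\dots,w_t,\bar w_t$.

Write $\mathrm i=\sqrt{-1}$, and let $\delta=1/(8m)$ and $\rho=1-\delta/4$. Define

$$y_1=z,\qquad y_{i+1}=\mathrm i\,\frac{y_i^2-\rho}{1-\rho y_i^2}\quad(i=1,\dots,n).$$

Each $y_i$ maps $\mathbb T$ onto $\mathbb T$. Now set

$$P=\sum_{j=1}^m\prod_{i\in V_j}(1-s_{j,i}\operatorname{Re}y_i),\qquad F=\operatorname{Im}y_{n+1}-P .$$

Note that $P\ge0$ on $\mathbb T$.

Each $y_{i+1}$ is obtained from $y_i$ by two steps of the form (2). Expanding the term of one clause produces at most 20 products of two or three of the functions $y_i,\bar y_i$, and each product takes one step. Hence $F\in W_L$ for a circle program of length $L\le2n+20m$.

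**Lemma 2.** *The function $F$ has finitely many zeros on $\mathbb T$. The rule $x_i=\operatorname{sign}\operatorname{Re}y_i(\zeta)$ maps these zeros $\zeta$ onto the satisfying assignments of $\Phi$.*

*Proof.* With $u=-\mathrm i\,y_{i+1}$, the recursion is equivalent to

$$y_i^2-1=\frac{(1-\rho)(u-1)}{1+\rho u}.$$

Suppose that $\operatorname{Re}u=\operatorname{Im}y_{i+1}\ge-1/2$. Then $|1+\rho u|\ge1/2$, so $|y_i^2-1|\le\delta$. It follows that $y_i$ is within $\delta$ of $1$ or $-1$. In particular $\operatorname{Im}y_i\ge-1/2$, and the argument can be repeated with $i-1$.

If $F(\zeta)=0$, then $0\le P=\operatorname{Im}y_{n+1}\le1$ at $\zeta$. Hence $|y_i-x_i|\le\delta$ for all $i\le n$. A clause falsified by $x$ would contribute at least $2-\delta>1$ to $P$. Therefore $x$ satisfies $\Phi$.

Conversely, let $x$ satisfy $\Phi$. For $\theta\in[0,\pi/2]$, put $y_{n+1}=e^{\mathrm i\theta}$ and solve the recursion backwards, always taking the square root that lies within $\delta$ of $x_i$. This gives a continuous curve $\zeta(\theta)=y_1$ on which $P\le4m\delta=1/2$. Thus $F(\zeta(0))\le0<F(\zeta(\pi/2))$, and $F$ has a zero on the curve.

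Finally, $F$ agrees on $\mathbb T$ with a rational function of $z$. It is nonzero wherever $y_{n+1}=-\mathrm i$, so it has finitely many zeros. □

### 3.2. The matrix variable and the constraints

Fix $k\ge1$. The rows of $Y$ are indexed by the constant $1$ and by the real and imaginary parts of the functions

$$z^a\quad(1\le a\le2k),\qquad w_tz^a\quad(1\le t\le L,\ |a|\le k).$$

The order is $4k+1+2L(2k+1)$. Let $v(\zeta)$ be the real vector of the values of these rows at $\zeta\in\mathbb T$.

Write $Y\succeq0$ as the Gram matrix of real vectors $u_\varphi$, one for each row. Put $[1]=u_1$, and for each complex function $\varphi$ listed above put

$$[\varphi]=u_{\operatorname{Re}\varphi}+\mathrm i\,u_{\operatorname{Im}\varphi},\qquad[\bar\varphi]=\overline{[\varphi]} .$$

By linearity, this defines $[z^a]$ for $|a|\le2k$, and $[gz^a]$ for $g\in W_L$ and $|a|\le k$. We use the Hermitian product $\langle p,q\rangle=\sum_jp_j\bar q_j$. The product of two brackets is a linear function of $Y$, so each equation below amounts to at most two real linear constraints.

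The relaxation $E_k$ asks for $Y\succeq0$ such that

$$\|[1]\|^2=1,\qquad\langle[z^{a+1}],[z^{b+1}]\rangle=\langle[z^a],[z^b]\rangle\quad(-2k\le a,b<2k), \tag{3}$$

and such that, for $1\le t\le L$ and $0\le l<k$,

$$\langle[w_t],[\bar f_tz^l]\rangle=\langle[g_t],[\bar h_tz^l]\rangle, \tag{4}$$

$$\sum_{|a|\le k}\langle[w_tz^a],[z^{a+l}]\rangle=(2k+1)\langle[w_t],[z^l]\rangle, \tag{5}$$

$$\sum_{|a|\le k}\|[w_tz^a]\|^2=2k+1, \tag{6}$$

$$\langle[F],[z^l]\rangle=0. \tag{7}$$

There are $O(k^2)$ constraints in (3), and $O(Lk)$ in (4)–(7). All coefficients are rational. Equations (3) and (6) fix the trace of $Y$. Direct substitution shows that $v(\zeta)v(\zeta)^T$ is feasible whenever $F(\zeta)=0$.

The sums in (5) and (6) are what keep the relaxation small. At rank $k$, a step of the program introduces $\Theta(k^2)$ unknown coordinates. We shall see that positive semidefiniteness lets $O(k)$ constraints determine all of them.

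**Example 1.** For the formula $x_1\vee\bar x_2$, we have $\rho=31/32$ and

$$F=\operatorname{Im}y_3-(1-\operatorname{Re}y_1)(1+\operatorname{Re}y_2).$$

The program $y_1^2,\ y_2,\ y_2^2,\ y_3,\ y_1y_2,\ y_1\bar y_2$ suffices, and it gives a relaxation of order $28k+13$.

## 4. Theoretical properties of the relaxation

Let $Y$ be feasible for $E_k$ with rank at most $k$, and take its Gram vectors in $\mathbb R^k$. The first lemma is the classical Carathéodory–Fejér decomposition of a Toeplitz matrix.

**Lemma 3.** *There are distinct points $\zeta_1,\dots,\zeta_r\in\mathbb T$, with $r\le k$, and nonzero, pairwise orthogonal, real vectors $e_1,\dots,e_r$ such that*

$$[z^a]=\sum_j\zeta_j^ae_j\qquad(|a|\le2k).$$

*Proof.* By (3), the map $[z^a]\mapsto[z^{a+1}]$ preserves inner products. It therefore extends to a unitary map $U$ of $\mathbb C^k$, and $[z^a]=U^a[1]$. Let the $e_j$ be the nonzero components of $[1]$ in the eigenspaces of $U$, and let the $\zeta_j$ be the corresponding eigenvalues.

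Since $[z^a]=\overline{[z^{-a}]}$, we have $\sum_j\zeta_j^a(e_j-\bar e_j)=0$ for $0\le a<k$. The Vandermonde matrix has full column rank, so each $e_j$ is real. □

Put $\lambda_j=\|e_j\|^2$. These numbers are positive and sum to one.

**Lemma 4.** *For $0\le t\le L$ and $|a|\le k$,*

$$[w_tz^a]=\sum_jw_t(\zeta_j)\zeta_j^ae_j .$$

*Proof.* The case $t=0$ is Lemma 3. Let $t\ge1$ and assume the statement for smaller indices. As the $e_j$ are real, it then holds with $w_t$ replaced by any element of $W_{t-1}$.

Put $c_j=\langle[w_t],e_j\rangle/\lambda_j$. Equation (4) becomes

$$\sum_j\lambda_j\big(c_jf_t(\zeta_j)-g_t(\zeta_j)h_t(\zeta_j)\big)\zeta_j^{-l}=0\qquad(0\le l<k).$$

This is a Vandermonde system, so each term vanishes. By (2), $c_j=w_t(\zeta_j)$.

Let $\tau_a=\sum_jw_t(\zeta_j)\zeta_j^ae_j$ be the claimed value of $[w_tz^a]$. Since $|w_t|=1$ on $\mathbb T$, each $\tau_a$ is a unit vector, and $\langle[w_t],\tau_0\rangle=1$.

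Choose a polynomial $\sum_{l<k}p_lz^l$ that agrees with $w_t$ at $\zeta_1,\dots,\zeta_r$. Then

$$\tau_a=\sum_{l<k}p_l[z^{a+l}],$$

with the same coefficients for every $a$. Multiplying (5) by $\bar p_l$ and summing over $l$ gives

$$\sum_{|a|\le k}\langle[w_tz^a],\tau_a\rangle=(2k+1)\langle[w_t],\tau_0\rangle=2k+1 .$$

Together with (6), this yields

$$\sum_{|a|\le k}\|[w_tz^a]-\tau_a\|^2=(2k+1)-2(2k+1)+(2k+1)=0. \qquad\square$$

Taking real and imaginary parts in Lemmas 3 and 4, we obtain $u_\varphi=\sum_j\varphi(\zeta_j)e_j$ for every row $\varphi$. Therefore

$$Y=\sum_j\lambda_j\,v(\zeta_j)v(\zeta_j)^T. \tag{8}$$

Equation (7) now reads $\sum_j\lambda_jF(\zeta_j)\zeta_j^{-l}=0$ for $0\le l<k$, so every $\zeta_j$ is a zero of $F$. In particular, the feasible rank-one matrices are exactly the $v(\zeta)v(\zeta)^T$ with $F(\zeta)=0$. By Lemmas 1 and 2, $E_k$ is a relaxation of $\Phi$ that is exact up to rank $k$. The proof is constructive: for each $j$, the signs of the numbers $\langle u_{\operatorname{Re}y_i},e_j\rangle$ form a satisfying assignment.

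The order can be reduced at the expense of more constraints. Let $q=\lceil\sqrt k\rceil$, and let $A$ be the set of integers $a\in[-k,k]$ such that $|a|<q$ or $q$ divides $a$. Then $|A|=O(\sqrt k)$, and each $l$ with $0\le l<k$ can be written as $b+b'$ with $b,b'\in A$. Fix one such expression for each $l$.

The relaxation $E_k'$ keeps the rows of $w_tz^a$ only for $a\in A$, and replaces (4)–(6) by

$$
\begin{gathered}
\langle[w_tz^a],[z^{a+l}]\rangle=\langle[w_t],[z^l]\rangle,\qquad\|[w_tz^a]\|^2=1\qquad(a\in A),\\
\langle[w_tz^{-b}],[\bar f_tz^{b'}]\rangle=\langle[g_tz^{-b}],[\bar h_tz^{b'}]\rangle\qquad(l=b+b').
\end{gathered}
$$

In the induction of Lemma 4, the first of these equations gives $\langle[w_tz^a],e_j\rangle=\lambda_jc_j\zeta_j^a$. The last then gives $c_j=w_t(\zeta_j)$, by the same Vandermonde system as before. Thus the unit vector $\tau_a$ is the orthogonal projection of the unit vector $[w_tz^a]$ onto the span of the $e_j$. The two vectors are therefore equal, and (8) follows again.

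We have established the following result.

**Theorem 1.** *Given a 3-SAT instance of length $\ell$ and an integer $k\ge1$, the relaxations $E_k$ and $E_k'$ can be constructed in time polynomial in $\ell$ and $k$. Both have rational data and are exact up to rank $k$.*

- *$E_k$ has order $O(\ell k)$ and $O(\ell k+k^2)$ constraints.*
- *$E_k'$ has order $O(\ell\sqrt k+k)$ and $O(\ell k^{3/2}+k^2)$ constraints.*

## 5. A lower bound for exact relaxations

By Lemma 1, the matrices of rank at most $k$ in an exact relaxation form a union of simplices, one for each choice of $k$ rank-one matrices. We cut this union with $k-1$ hyperplanes so as to leave a large finite set. We then compare the size of this set with the number of components that a few quadratic equations can define. Lower bounds by counting components are familiar from algebraic complexity [9].

The first ingredient is a bound of the type proved by Barvinok [7] and by Basu and Kettner [8]. We include the standard argument for the form that we need.

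**Lemma 5.** *The common zero set of $s$ polynomials of degree at most two on $\mathbb R^D$ has at most $\big(2e(1+D/t)\big)^t$ connected components, for every $t\ge2s+1$.*

*Proof.* The bound increases with $t$, so let $t=2s+1$. Denote the polynomials by $q_i$. Choose one point in each component, and choose $R$ such that $\|x\|^2\le R$ at all these points. The compact sets

$$Z_\varepsilon=\{x:\ |q_i(x)|\le\varepsilon\text{ for all }i,\ \|x\|^2\le R+\varepsilon\}$$

decrease to $Z_0$. Hence the chosen points lie in different components of $Z_\varepsilon$ for some $\varepsilon>0$.

Perturb the $t$ inequalities defining $Z_{\varepsilon/2}$ to generic quadratic inequalities $g_i\ge0$. If the perturbation is small, their solution set $Z'$ satisfies $Z_0\subseteq Z'\subseteq Z_\varepsilon$. It therefore suffices to count the components of $Z'$.

A generic linear function has a minimum on each of them. Such a minimum is a critical point on the smooth variety defined by the $j$ active constraints, where $1\le j\le D$. By genericity, each of these varieties has finitely many complex critical points. The Lagrange system consists of $j$ equations of bidegree $(2,0)$ and $D$ equations of bidegree $(1,1)$ in the point and the multipliers. By the bihomogeneous Bézout theorem, it has at most $2^j\binom Dj$ solutions (see also [21]). The number of components is thus at most

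$$\sum_j\binom tj2^j\binom Dj\le2^t\binom{D+t}{t}\le\big(2e(1+D/t)\big)^t. \qquad\square$$

The second ingredient is Bárány's selection lemma [5]. The proof follows [20, Section 9.1], with explicit constants.

**Lemma 6.** *Let $k\ge2$. Suppose that $S\ge2k^{2k}$ points of $\mathbb R^{k-1}$ are given, any $k$ of them affinely independent. Then some point $p$ is interior to at least $S^{k-1}$ of the simplices spanned by $k$ of the given points.*

*Proof.* By Tverberg's theorem, the points can be split into $r=\lceil S/k\rceil$ parts whose convex hulls have a common point $p$. By the colorful Carathéodory theorem, from any $k$ parts we can select one point each so that the resulting simplex contains $p$. This gives at least

$$\binom rk\ge(S/k^2)^k\ge2S^{k-1}$$

distinct simplices containing $p$.

We now count the simplices that have $p$ on their boundary. Suppose that $p$ lies in the hyperplane spanned by a set $X$ of $k-1$ given points. Choose $x\in X$ whose coefficient in the affine expression for $p$ is nonzero. Then $p$ and $X\setminus\{x\}$ span the same hyperplane, which contains no given point outside $X$. Hence $X\setminus\{x\}$ determines $X$, and there are at most $S^{k-2}$ such sets $X$. So $p$ is on the boundary of at most $S^{k-1}$ simplices. □

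Now let $\mathcal R$ be exact up to rank $k$, with order $N$, with $M$ constraints, and with $S>k$ rank-one matrices. Let $Z$ be the set of its matrices of rank at most $k$. By Lemma 1, $Z$ is a finite union of simplices of dimension $k-1$.

**The quadratic term.** Let $Y^*$ be the average of $k+1$ rank-one feasible matrices. It has rank $k+1$, so $Y^*\notin Z$. For each simplex of $Z$, the differences between its points and $Y^*$ span a space of dimension at most $k$. A generic linear map $\pi:\mathcal S^N\to\mathbb R^k$ is injective on all these spaces, and therefore $\pi(Y^*)\notin\pi(Z)$.

The system $Y\in\mathcal R$, $\pi(Y)=\pi(Y^*)$ is thus feasible, but has no solution of rank at most $k$. By the theorem of Barvinok [6] and Pataki [22], a feasible SDP with $M+k$ equations has a solution whose rank $r$ satisfies $r(r+1)/2\le M+k$. As $r\ge k+1$, we obtain

$$M\ge\frac{k(k+1)}2+1. \tag{9}$$

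**The term that counts solutions.** We distinguish two cases.

*Case 1: $S\ge2k^{2k}$.* Take a generic linear map $\pi:\mathcal S^N\to\mathbb R^{k-1}$. It is injective on the affine hull of each simplex of $Z$. Hence the set

$$\Omega=\{Y\in Z:\pi(Y)=p\}$$

is finite for every $p$. For $k\ge2$, choose $p$ by applying Lemma 6 to the images of the rank-one matrices. Relative interior points of different simplices have different ranges, by Lemma 1. Thus $|\Omega|\ge S^{k-1}\ge S^{k/2}$. For $k=1$ we have $\Omega=Z$, and again $|\Omega|\ge S^{k/2}$.

The continuous map $V\mapsto VV^T$ sends

$$\{V\in\mathbb R^{N\times k}:\ \langle A_i,VV^T\rangle=b_i\text{ for all }i,\ \pi(VV^T)=p\}$$

onto $\Omega$. This set therefore has at least $S^{k/2}$ components. It is defined by $M+k-1$ quadratic equations in $Nk$ variables, and $M\ge k$ by (9). Lemma 5 gives

$$S^{k/2}\le\big(2e(1+Nk/t)\big)^t\qquad\text{for all }t\ge4M .$$

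With $t=4M$, the right side is at most $(2N+6)^{4M}$. With $t=4\max(N,M)$, it is at most $(2k+6)^{4\max(N,M)}$.

*Case 2: $S<2k^{2k}$.* By (9),

$$k\log S\le2k^2\log2k\le4M\log2k.$$

Moreover $k<N$, because $Y^*$ has rank $k+1$.

In both cases we arrive at the following theorem.

**Theorem 2.** *Suppose that a relaxation, in the sense of Definition 1, has order $N$, has $M$ constraints, and is exact up to rank $k$. If it contains $S>k$ rank-one matrices, then*

$$M>\frac{k(k+1)}2,\qquad M\ge\frac{k\log S}{8\log(2N+6)},\qquad\max(N,M)\ge\frac{k\log S}{8\log(2k+6)} .$$

*In particular, these bounds hold for every such relaxation of a formula with $S>k$ satisfying assignments.*

The proof uses nothing about clauses, so it applies equally to max-cut and other problems with finitely many solutions.

For $\ell\ge12$, a formula consisting of $\lfloor\ell/4\rfloor$ clauses on disjoint triples has $7^{\lfloor\ell/4\rfloor}>2^{\ell/2}$ satisfying assignments. Theorems 1 and 2 therefore give the tradeoff announced in the introduction.

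**Corollary 1.** *The bounds (1) hold. They differ by a factor $O(\log2k)$, and by a constant factor when $\ell\le k\le2^{\ell/2}$. In particular, all formulas of length $\ell$ have relaxations of size $O(\ell)$ that are exact up to rank $k(\ell)$ if and only if $k(\ell)$ is bounded.*

## 6. A lower bound for the rank guarantee of partial liftings

A rank guarantee restricts a relaxation only on unsatisfiable formulas, about which Theorem 2 says nothing. In this section we construct unsatisfiable formulas for which every small partial lifting has a feasible matrix of low rank.

The difficulty is that a partial lifting of order $N$ may have $\Theta(N^2)$ independent constraints. We show that, after a few parities have been fixed, the constrained entries form a sparse graph.

### 6.1. A sparsity lemma

Let $G$ be a finite subset of a vector space over $\mathbb F_2$. For a subspace $H$, let $G/H$ denote the image of $G$ in the quotient space. We call $G$ *$K$-stable* if

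$$|G|-|G/H|\le K\dim H\qquad\text{for every subspace }H. \tag{10}$$

Let $\Gamma(G)$ be the graph on $G$ in which a pair of distinct elements is an edge if some other pair has the same sum. The sampling argument below is modeled on the lower bounds for locally decodable codes of Katz and Trevisan [16] and Woodruff [28].

**Lemma 7.** *If $G$ is $K$-stable, then $\Gamma(G)$ has a proper coloring with at most $256K^2+1$ colors.*

*Proof.* Distinct pairs with the same sum are disjoint. By (10) with $\dim H=1$, each nonzero vector is the sum of at most $K$ pairs.

Let $\Delta$ be the largest minimum degree of an induced subgraph, attained on a vertex set $Z$. Repeatedly deleting a vertex of degree at most $\Delta$ gives both a coloring with $\Delta+1$ colors and an orientation with outdegrees at most $\Delta$. It suffices to derive a contradiction from $\Delta>256K^2$.

Permute cyclically the edges of each given sum. This assigns to every edge $e$ a *partner* $e'\ne e$ with the same sum. For $g\in G$, let $\mathcal E_g$ be the set of edges inside $Z$ whose partners are oriented out of $g$. Then

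$$|\mathcal E_g|\le\Delta,\qquad\sum_g|\mathcal E_g|\ge\Delta|Z|/2 .$$

If $\{u,v\}\in\mathcal E_g$ has partner $\{g,h\}$, then $v+h=u+g\ne0$. For fixed $g$ and $u$, this leaves at most $2K$ choices of $v$. Hence each edge of $\mathcal E_g$ meets at most $4K$ others.

Sample the vertices of $Z$ independently with probability $p=\Delta^{-1/2}$, and let $H$ be the span of the sample. By the Bonferroni inequality, the probability that both ends of some edge of $\mathcal E_g$ are sampled is at least

$$|\mathcal E_g|\,p^2\Big(1-2Kp-\frac{\Delta p^2}2\Big)\ge\frac{|\mathcal E_g|}{4\Delta}.$$

When this happens, the partner edge shows that $g$ is congruent modulo $H$ to another element of $G$. The loss $|G|-|G/H|$ is at least half the number of such $g$, so its expectation is at least $|Z|/16$. By (10), its expectation is at most $Kp|Z|<|Z|/16$. This is a contradiction. □

### 6.2. The formulas

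Let $k$ be sufficiently large, and put

$$K=\sqrt k/20,\qquad\omega=\lceil2\log k\rceil,\qquad d=32\omega .$$

Then

$$K^2d^2<2^\omega,\qquad256K^2+1+2Kd\le k. \tag{11}$$

Choose $6d$ vectors $a_{p,b}\in\mathbb F_2^d$, indexed by $1\le p\le3d$ and $b\in\{0,1\}$, such that any $4\omega$ of them are linearly independent. They can be chosen greedily, because

$$\sum_{i\le d/8}\binom{6d}i\le(48e)^{d/8}<2^d .$$

For $u\in\{\pm1\}^d$, write $u^a=\prod_iu_i^{a_i}$. Choose signs $\gamma_{p,b}$ such that the conditions

$$u^{a_{p,0}}=\gamma_{p,0}\quad\text{or}\quad u^{a_{p,1}}=\gamma_{p,1}\qquad(p=1,\dots,3d) \tag{12}$$

have no common solution. Such signs exist, since for random signs the expected number of solutions is $2^d(3/4)^{3d}<1$.

For $T\ge2$, the formula $\Phi_{k,T}$ has $T$ blocks of variables, together with *control variables* $\beta_1,\dots,\beta_T$ and $\alpha_1,\dots,\alpha_{T-1}$. Its clauses are of three kinds.

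- **Gate clauses.** Each block has $d$ input variables $u_i$. It also has $O(d^2)$ gate variables, each the product of two distinct earlier variables of the block, so that every $u^{a_{p,b}}$ is represented by a variable. Each gate is enforced by the four clauses that forbid its three variables from having product $-1$.
- **Guarded clauses.** For each block $j$ and each $p$, we take the disjunction of $\bar\beta_j$ with the two literals of block $j$ that express (12).
- **Control clauses.** These are $\beta_1\vee\alpha_1$, the clauses $\bar\alpha_{j-1}\vee\beta_j\vee\alpha_j$ for $1<j<T$, and $\bar\alpha_{T-1}\vee\beta_T$.

The control clauses force some $\beta_j$ to be true, and that block would then have to satisfy (12). Thus $\Phi_{k,T}$ is unsatisfiable. Its length is at least $T$ and at most $O(T\log^2k)$.

### 6.3. A feasible matrix of low rank

Let $\mathcal F$ define a partial lifting of $\Phi_{k,T}$ with $|\mathcal F|\le KT$. We construct a feasible matrix in four steps. Signed basis vectors attached to equivalence classes of parities were used in this way by Grigoriev [14] and Schoenebeck [25]. See Sokolov [27] for lower bounds against arbitrary families of parities.

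**Step 1: fixing parities.** Let $B=B_1\oplus\dots\oplus B_T$, where each $B_j$ is a copy of $\mathbb F_2^d$. Identify sets of variables with vectors over $\mathbb F_2$, and define a linear map $\psi$ from these sets to $B$ as follows. The inputs of block $j$ go to the standard basis of $B_j$. A gate goes to the sum of the images of its two arguments. The control variables go to zero.

Choose a subspace $H\subseteq B$ that minimizes

$$|\psi(\mathcal F)/H|+K\dim H .$$

Then $G=\psi(\mathcal F)/H$ is $K$-stable. Comparison with the zero subspace gives $|G|+K\dim H\le KT$, so $\dim H<T$. Hence $B_j\cap H=\{0\}$ for some $j$. Fix this $j$, identify $B_j$ with its image in $B/H$, and regard the $a_{p,b}$ as elements of it.

Let $U$ be the set of elements of $G$ that are congruent modulo $B_j$ to another element of $G$. By stability,

$$|U|\le2\big(|G|-|G/B_j|\big)\le2Kd .$$

**Step 2: choosing literals.** For each $p$, choose one of $a_{p,0}$ and $a_{p,1}$, uniformly and independently. Call a pair of elements of $G$ *bad* if its sum is a sum of more than $\omega$, but at most $2\omega$, distinct chosen vectors.

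A vector has at most one expression as a sum of at most $2\omega$ distinct vectors $a_{p,b}$. Thus a given pair is bad with probability at most $2^{-\omega-1}$. Only pairs inside $U$ can be bad, and there are at most $2K^2d^2$ of these. By (11), we can fix a choice for which no pair is bad.

Define $\mu:B/H\to\{0,\pm1\}$ as follows. If $a$ is a sum of at most $\omega$ distinct chosen vectors, let $\mu(a)$ be the product of their signs $\gamma_{p,b}$; in particular, $\mu(0)=1$. Otherwise let $\mu(a)=0$. For $g,g'\in G$, write $g\sim g'$ if $\mu(g+g')\ne0$.

Suppose that $g\sim g'$ and $g'\sim g''$. The symmetric difference of the two expressions writes $g+g''$ as a sum of at most $2\omega$ chosen vectors. Since no pair is bad, it has at most $\omega$ terms. Therefore $\sim$ is an equivalence relation, and within each class

$$\mu(g+g'')=\mu(g+g')\,\mu(g'+g'').$$

Fix a representative $g_0$ in each class, and put $\eta(g)=\mu(g+g_0)$ for $g$ in that class. Then $\mu(g+g')=\eta(g)\eta(g')$ whenever $g\sim g'$.

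**Step 3: assigning vectors.** Every element outside $U$ forms a class by itself. Color these elements using Lemma 7, and give each class inside $U$ a new color of its own. By (11), at most $k$ colors are used. Let $\xi_g\in\mathbb R^k$ be $\eta(g)$ times the basis vector indexed by the color of $g$.

The ends of an edge of $\Gamma(G)$ have the same color exactly when they are equivalent. Hence

$$\langle\xi_g,\xi_{g'}\rangle=\mu(g+g')\qquad\text{for every edge }\{g,g'\}\text{ of }\Gamma(G). \tag{13}$$

Set $\beta_j$ true and all other $\beta_i$ false, and set $\alpha_i$ true exactly when $i<j$. This satisfies the control clauses. For $I\in\mathcal F$, let $\chi(I)$ be the product of the values of the control variables in $I$, and let $g_I=\psi(I)+H$. Define

$$\nu_I=\chi(I)\,\xi_{g_I},\qquad Y_{I,J}=\langle\nu_I,\nu_J\rangle .$$

The matrix $Y$ is positive semidefinite, has unit diagonal, and has rank at most $k$.

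**Step 4: checking the constraints.** Suppose that $I\Delta J=I'\Delta J'$. Then

$$\chi(I)\chi(J)=\chi(I')\chi(J'),\qquad g_I+g_J=g_{I'}+g_{J'} .$$

If this sum is zero, or if $\{g_I,g_J\}=\{g_{I'},g_{J'}\}$, then $Y_{I,J}=Y_{I',J'}$ is immediate. Otherwise both pairs are edges of $\Gamma(G)$, and (13) gives the same conclusion.

Now consider a clause with variable set $V$ and signs $s_i$. Its constraint holds if there is a nonempty set $A\subseteq V$ such that

$$\nu_{I\Delta A}=-\Big(\prod_{i\in A}(-s_i)\Big)\nu_I\qquad\text{for all }I\subseteq V,$$

because the terms indexed by $I$ and $I\Delta A$ then cancel. Such a set exists for every clause.

- A control clause, or a guarded clause outside block $j$, contains a true control literal. Let $A$ consist of its variable.
- For a gate clause, take $A=V$. Here $\psi(A)=0$ and $\prod_{i\in A}(-s_i)=-1$.
- For a guarded clause of block $j$, let $A$ consist of the variable representing the chosen vector $a_{p,b}$. Its sign in the clause is $\gamma_{p,b}$. We have $g_{I\Delta A}\sim g_I$, and so $\nu_{I\Delta A}=\gamma_{p,b}\,\nu_I$.

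Thus $Y$ is feasible. Since the length of $\Phi_{k,T}$ is $O(T\log^2k)$, we obtain the following theorem.

**Theorem 3.** *There are absolute constants $c>0$ and $k_0$ with the following property. For every $k\ge k_0$, there are unsatisfiable 3-SAT instances of arbitrarily large length $\ell$ for which every partial lifting of order at most*

$$c\,\frac{\ell\sqrt k}{\log^2k}$$

*has a feasible matrix of rank at most $k$, with entries in $\{0,\pm1\}$.*

**Corollary 2.** *Let $D\ge2$. If every 3-SAT instance of sufficiently large length $\ell$ has a partial lifting of order at most $D\ell$ with a rank-$k$ guarantee, then $k=O(D^2\log^4D)$.*

Deleting constraints or passing to principal submatrices preserves the existence of a feasible matrix of low rank. The same limitation therefore holds for relaxations obtained from these partial liftings in the manner of $R_2$ and $R_3$.

## 7. Future research directions

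Table 1 summarizes our results.

**Table 1.** Worst-case cost of rank $k$ for formulas of length $\ell$

| Relaxation | Property | Cost |
|---|---|---|
| $E_k$ | exact up to rank $k$ | size $O(\ell k+k^2)$ |
| any, as in Definition 1 | exact up to rank $k\le2^{\ell/2}$ | size $\Omega(\ell k/\log2k+k^2)$ |
| $E_k'$ | exact up to rank $k$ | order $O(\ell\sqrt k+k)$ |
| any partial lifting | rank-$k$ guarantee, $k\ge k_0$ | order $\Omega(\ell\sqrt k/\log^2k)$ |

Three questions remain open. The first is whether the logarithm in (1) can be removed. The second is whether Theorem 3 is tight. The relaxation $E_k'$ attains order $O(\ell\sqrt k)$ for $k\le\ell^2$, but it is not a partial lifting. The third is whether an efficiently constructible relaxation of linear size, which is neither exact nor a partial lifting, can have an unbounded rank guarantee. Neither of our lower bounds excludes this.

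Finally, all our statements concern exact rank, and we report no computations. The zeros of $F$ can be exponentially close to one another. A practical use of $E_k$ would therefore call for an analysis of numerical rank as well.

## References

1. Anjos MF (2004) On semidefinite programming relaxations for the satisfiability problem. Math. Meth. Oper. Res., 60:349–367
2. Anjos MF (2005) An improved semidefinite programming relaxation for the satisfiability problem. Math. Program., 102:589–608
3. Anjos MF, Wolkowicz H (2002) Geometry of semidefinite max-cut relaxations via matrix ranks. J. Comb. Optim., 6:237–270
4. Averkov G (2019) Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. SIAM J. Appl. Algebra Geom., 3:128–151
5. Bárány I (1982) A generalization of Carathéodory's theorem. Discrete Math., 40:141–152
6. Barvinok AI (1995) Problems of distance geometry and convex properties of quadratic maps. Discrete Comput. Geom., 13:189–202
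7. Barvinok AI (1997) On the Betti numbers of semialgebraic sets defined by few quadratic inequalities. Math. Z., 225:231–244
8. Basu S, Kettner M (2008) A sharper estimate on the Betti numbers of sets defined by quadratic inequalities. Discrete Comput. Geom., 39:734–746
9. Ben-Or M (1983) Lower bounds for algebraic computation trees. In Proc. of 15th STOC
10. Blekherman G, Sinn R, Velasco M (2017) Do sums of squares dream of free resolutions? SIAM J. Appl. Algebra Geom., 1:175–199
11. Chawin D, Haviv I (2025) New hardness results for low-rank matrix completion. arXiv:2506.18440
12. Curto RE, Fialkow LA (1996) Solution of the truncated complex moment problem for flat data. Mem. Amer. Math. Soc., 119(568)
13. de Klerk E, van Maaren H, Warners JP (2000) Relaxations of the satisfiability problem using semidefinite programming. J. Automat. Reason., 24:37–65
14. Grigoriev D (2001) Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theoret. Comput. Sci., 259:613–622
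15. Guruswami V, Ren X, Tang S (2026) Strong inapproximability for a promise rank problem. arXiv:2605.11545
16. Katz J, Trevisan L (2000) On the efficiency of local decoding procedures for error-correcting codes. In Proc. of 32nd STOC
17. Kothari PK, Lin AD (2026) Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300
18. Laurent M (2004) Semidefinite relaxations for max-cut. In M. Grötschel, editor, The Sharpest Cut. SIAM
19. Lee JR, Raghavendra P, Steurer D (2015) Lower bounds on the size of semidefinite programming relaxations. In Proc. of 47th STOC
20. Matoušek J (2002) Lectures on Discrete Geometry. Springer
21. Nie J, Ranestad K (2009) Algebraic degree of polynomial optimization. SIAM J. Optim., 20:485–502
22. Pataki G (1998) On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res., 23:339–358
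23. Plaisted DA (1984) New NP-hard and NP-complete polynomial and integer divisibility problems. Theoret. Comput. Sci., 31:125–138
24. Saunderson J (2020) Limitations on the expressive power of convex cones without long chains of faces. SIAM J. Optim., 30:1033–1047
25. Schoenebeck G (2008) Linear level Lasserre lower bounds for certain k-CSPs. In Proc. of 49th FOCS
26. Sinjorgo L, Sotirov R (2023) On solving the MAX-SAT using sum of squares. arXiv:2302.06931
27. Sokolov D (2020) (Semi)algebraic proofs over {±1} variables. In Proc. of 52nd STOC
28. Woodruff DP (2012) A quadratic lower bound for three-query linear locally decodable codes over any field. J. Comput. Sci. Tech., 27:678–686
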